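# OPTIMAL ACCELERATION OF BLOCK RELAXATION METHODS FOR NON-HERMITIAN AND NONLINEAR DIAGONALLY DOMINANT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W=(w_{ij})$ be a nonnegative matrix with zero diagonal, no zero row, and $\rho(W)<1$. Consider the equations $x_i=b_i+\sum_j w_{ij}\varphi_{ij}(x_j)$, where the $\varphi_{ij}$ are nonexpansive maps between Hilbert spaces that can only be evaluated. Linear maps give block diagonally dominant systems, with no symmetry assumed. A relaxation *ordering* prescribes in advance which $\varphi_{ij}$ is evaluated at each step.

For every $W$ and every ordering, this paper determines exactly the smallest worst-case error that a deterministic acceleration can guarantee in all block dimensions. The value is the same for affine and for nonlinear maps, and it is attained by a scheme that stores one vector per nonzero entry and one per row of $W$. For irreducible $W$, the usual row-by-row orderings admit no asymptotic acceleration. On the other hand, suppose that $W$ is the Jacobi matrix of a symmetric, uniformly elliptic, nearest-neighbor operator on a grid with $\ell^d$ points, $d\ge2$. Then a recursive ordering reduces the error by a factor $\delta$ with the work of $O(\log^5\ell\,\log(\ell/\delta))$ sweeps, for all $\varphi_{ij}$ and without coarse-grid equations. For the Laplacian, row-by-row orderings need order $\ell^2\log(1/\delta)$ sweeps in the worst case.

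As an application, line relaxation is analyzed for a three-dimensional convection-diffusion problem with unidirectional flow and arbitrary mesh Reynolds numbers.

**Key words.** block relaxation, non-Hermitian systems, nonexpansive maps, orderings, optimal acceleration

**AMS subject classifications.** 65F10, 65H10, 65Y20

## 1. Introduction.

Let a non-Hermitian linear system be given in the partitioned form

$$x_i-\sum_{j\ne i}B_{ij}x_j=b_i\qquad(i=1,\dots,n).\tag{1.1}$$

Eiermann, Niethammer, and Varga [10] proposed that a relaxation method should be chosen for how well it can be *accelerated*, and not for its own spectral radius. They studied this question for the Hermitian and skew-Hermitian splittings, using $k$-step methods and inclusion sets for the spectrum. We apply their principle to the *order* in which the blocks are relaxed, and we admit every deterministic acceleration.

Our a priori information is block diagonal dominance (cf. Feingold and Varga [11]), in the form

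$$\|B_{ij}\|_2\le w_{ij},\qquad W=(w_{ij})\in\mathbb R^{n,n},\qquad \operatorname{diag}(W)=0,\qquad\rho(W)<1.\tag{1.2}$$

We always assume that $W$ has no zero row. Under (1.2), the eigenvalues of the block Jacobi matrix can lie anywhere in the disk of radius $\rho(W)$. Hence no $k$-step method improves the worst-case convergence factor of the Jacobi iteration.

Linearity will not be needed. We therefore consider

$$x_i=b_i+\sum_j w_{ij}\,\varphi_{ij}(x_j)\qquad(i=1,\dots,n),\tag{1.3}$$

where $x_i$ lies in a real or complex Hilbert space with norm $|\cdot|$, and

$$|\varphi_{ij}(y)-\varphi_{ij}(y')|\le|y-y'|\qquad\text{for all }y,y'.\tag{1.4}$$

The right side of (1.3) is a contraction in a weighted maximum norm, so there is a unique solution $\mathbf x^*$. We put $\|\mathbf x\|^2:=\sum_i|x_i|^2$.

A pair $(i,j)$ with $w_{ij}>0$ is a *coupling*. An *ordering* is a finite sequence $\sigma=((i_t,j_t))_{t=1}^T$ of couplings, with repetitions allowed. A *sweep* contains each coupling once, and it also serves as our unit of work.

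An *acceleration* of $\sigma$ is any deterministic procedure of the following kind. It is given $W$, $\mathbf b$, and a starting vector $\mathbf x^0$. At step $t$, it selects a vector $y_t$, using all that it has seen, and receives

$$z_t:=\varphi_{i_tj_t}(y_t).\tag{1.5}$$

After $T$ steps, it returns a vector $\tilde{\mathbf x}$. Overrelaxation, semi-iterative and hybrid methods, and GMRES all fit this description. Let $E(W,\sigma)$ be the infimum of the numbers $E$ such that, whatever the Hilbert spaces are, some acceleration of $\sigma$ guarantees

$$\|\tilde{\mathbf x}-\mathbf x^*\|\le E\,\|\mathbf x^0-\mathbf x^*\|\tag{1.6}$$

for all problems (1.3), (1.4). With $\sigma^m$ denoting $m$ repetitions of $\sigma$, the *asymptotic convergence factor* of $\sigma$ is

$$\kappa(W,\sigma):=\lim_{m\to\infty}E(W,\sigma^m)^{1/m}.\tag{1.7}$$

The limit exists because restarting shows that $E$ is submultiplicative.

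Convergence under general orderings is classical (cf. Chazan and Miranker [3]), as is the comparison of cyclic orderings (Varga [20]). Optimal methods are known when the operator is evaluated *as a whole*. See Nemirovsky [17] and Dereziński, Epperly, and Meyer [7] for linear equations, and Park and Ryu [18] for contractions. The use of convex duality to find exact worst cases and optimal methods goes back to Drori and Teboulle [9] and Drori and Taylor [8]. These works do not treat the dependence on an ordering.

For grid problems with $\ell$ points per direction, splitting methods for monotone or non-Hermitian positive definite operators [1], [5], [16] have bounds of order $\ell$ iterations per digit. Polylogarithmic bounds are known under additional structure. There are nearly linear time solvers for real diagonally dominant matrices [6], [13] and for Hermitian block diagonally dominant matrices with small blocks [14]. They work on arbitrary graphs, but they are linear and use the entries of the matrix. For scalar obstacle problems, there are multigrid bounds in two dimensions [12], [19] and a randomized nearly linear time algorithm [4]; these rest on a convex energy. We do not improve on these results where they apply. For the class (1.3), (1.4), we know of no earlier polylogarithmic bound.

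The paper is arranged as follows. In §2, we show that $E(W,\sigma)^{-2}$ is the value of an explicit concave maximization problem, and we construct an acceleration that attains $E(W,\sigma)$. In §3, we deduce that, for irreducible $W$, no acceleration of a cyclic row-by-row ordering has a better convergence factor than the Gauss–Seidel method. In §4, we let $W$ come from a symmetric, uniformly elliptic difference operator in $d\ge2$ dimensions. We construct a recursive ordering whose acceleration needs only polylogarithmically many sweeps. Section 5 applies this to a convection-diffusion equation and to monotone inclusions. Exact arithmetic is assumed throughout.

## 2. The optimal acceleration of a given ordering.

We attach a weight $\lambda_t\ge0$ to step $t$ of $\sigma$. Let $\Lambda_{ij}(t)$ be the sum of the weights of those steps $s\le t$ for which $(i_s,j_s)=(i,j)$. Define

$$P_i(t):=\Big(\sum_j\frac{w_{ij}^2}{\Lambda_{ij}(t)}\Big)^{-1},\qquad S_i(t):=1+P_i(t)-\sum_k\Lambda_{ki}(t).\tag{2.1}$$

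Such sums extend over couplings only, and $P_i(t):=0$ if one of the $\Lambda_{ij}(t)$ in its definition vanishes. By the Cauchy–Schwarz inequality,

$$P_i(t)=\min_{u\in U_i}\sum_j\Lambda_{ij}(t)\,u_j^2,\qquad U_i:=\Big\{(u_j)_{j:\,w_{ij}>0}:\ u_j\ge0,\ \sum_jw_{ij}u_j=1\Big\}.\tag{2.2}$$

Thus $S_i(t)-1$ is a continuous, concave, positively homogeneous function of $\lambda=(\lambda_t)$.

We call $\lambda$ *admissible* if $S_i(t)\ge0$ for all $i$ and $t$. Step $t$ lowers $S_{j_t}$ by $\lambda_t$ and lowers no other $S_i$. Admissibility is therefore equivalent to $S_{j_t}(t)\ge0$ for all $t$, that is, to $\lambda_t\le S_{j_t}(t-1)$. The admissible weights form a compact convex set, and we put

$$\Gamma(W,\sigma):=\max_{\lambda\text{ admissible}}\ \min_{1\le i\le n}S_i(T).\tag{2.3}$$

Every admissible $\lambda$ generates an acceleration. Let $\bar z_{ij}(t)$ be the weighted mean, with weights $\lambda_s$, of the values $z_s$ obtained from $\varphi_{ij}$ up to step $t$. Set

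$$\begin{aligned}
g_i(t)&:=b_i+\sum_jw_{ij}\bar z_{ij}(t),\\
x_i(t)&:=\frac1{S_i(t)}\Big(x_i^0+P_i(t)g_i(t)-\sum_{s\le t,\ j_s=i}\lambda_sy_s\Big),\\
y_t&:=x_{j_t}(t-1).
\end{aligned}\tag{2.4}$$

Here the term $P_ig_i$ is omitted if $P_i=0$, and $x_i(t):=x_i^0$ if $S_i(t)=0$.

The scheme extrapolates from the earlier arguments $y_s$ beyond an averaged relaxation value $g_i$. Apart from the data, it stores one mean for each coupling and one sum for each row. The number of vector operations in step $t$ is proportional to the number of couplings in row $j_t$. No inner products are needed.

**THEOREM 1.** *Let $W$ be as in §1, and let $\sigma$ be any ordering of length $T$.*

(a) *For admissible weights, the scheme* (2.4) *satisfies*

$$\sum_{i=1}^nS_i(T)\,|x_i(T)-x_i^*|^2\le\|\mathbf x^0-\mathbf x^*\|^2\tag{2.5}$$

*for every problem* (1.3), (1.4).

(b) *Let all blocks lie in one space of dimension at least $2(T+n)$, and let $\mathbf b=\mathbf x^0=\mathbf 0$. For every acceleration of $\sigma$, there are affine nonexpansive maps $\varphi_{ij}$ such that $\mathbf x^*\neq\mathbf 0$ and*

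$$\|\tilde{\mathbf x}-\mathbf x^*\|\ge\Gamma(W,\sigma)^{-1/2}\,\|\mathbf x^0-\mathbf x^*\|.$$

*Consequently,*

$$E(W,\sigma)=\Gamma(W,\sigma)^{-1/2},\tag{2.6}$$

*and this value is attained by* (2.4) *with maximizing weights.*

*Proof of* (a). We accumulate quadratic inequalities for the solution and evaluate at their center, an idea familiar from geometric descent [2]. For a vector $\xi$ in the $i$th space, let

$$q_i^t(\xi):=|\xi-x_i^0|^2-\sum_{s\le t,\ j_s=i}\lambda_s|\xi-y_s|^2+\min\Big\{\sum_{s\le t,\ i_s=i}\lambda_s|v_{j_s}-z_s|^2:\ b_i+\sum_jw_{ij}v_j=\xi\Big\}.$$

Up to a constant, the sum inside the minimum is $\sum_j\Lambda_{ij}(t)|v_j-\bar z_{ij}(t)|^2$. The minimum is therefore $P_i(t)|\xi-g_i(t)|^2$ plus a constant. Hence $q_i^t$ is a quadratic function with leading term $S_i(t)|\xi|^2$. If $S_i(t)>0$, its minimizer is $x_i(t)$. It follows that

$$q_i^t\ge0\quad\text{implies}\quad q_i^t(\xi)\ge S_i(t)\,|\xi-x_i(t)|^2\ \text{ for all }\xi.\tag{2.7}$$

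We claim that $q_i^t\ge0$ for all $i$ and $t$. This is clear for $t=0$. Step $t$ changes only $q_{i_t}$ and $q_{j_t}$, and it does not decrease the former. From the latter, it subtracts $\lambda_t|\xi-x_{j_t}(t-1)|^2$. Since $\lambda_t\le S_{j_t}(t-1)$, the claim follows from (2.7) by induction.

Now take $\xi=x_i^*$ and use $v_j=\varphi_{ij}(x_j^*)$ in the minimum. Summing over $i$ gives

$$\sum_iq_i^T(x_i^*)\le\|\mathbf x^*-\mathbf x^0\|^2+\sum_{s=1}^T\lambda_s\Big(|\varphi_{i_sj_s}(x^*_{j_s})-\varphi_{i_sj_s}(y_s)|^2-|x^*_{j_s}-y_s|^2\Big).$$

The last sum is nonpositive by (1.4). Together with (2.7), this proves (2.5).

*Proof of* (b). We first dualize (2.3). The problem is to maximize $\gamma$ over $\lambda\ge0$, subject to the concave constraints $S_{j_t}(t)\ge0$ and $S_i(T)\ge\gamma$. These hold strictly for $\lambda=0$, $\gamma=0$, so Lagrange multipliers exist.

To write them uniformly, put $j_{T+i}:=i$, $S(T+i):=S(T)$, and $\Lambda(T+i):=\Lambda(T)$ for $1\le i\le n$. There are then numbers $a_t\ge0$ with $\sum_{t>T}a_t=1$ such that

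$$\sum_{t=1}^{T+n}a_tS_{j_t}(t)\le\Gamma:=\Gamma(W,\sigma)\qquad\text{for all }\lambda\ge0.$$

Taking $\lambda=0$ gives $\sum_ta_t\le\Gamma$. By homogeneity, $\sum_ta_t(S_{j_t}(t)-1)\le0$ for all $\lambda\ge0$. In view of (2.2), this says that

$$\min_{u^t\in U_{j_t}}\ \sum_{t=1}^{T+n}a_t\Big(\sum_j\Lambda_{j_tj}(t)\,(u^t_j)^2-\sum_k\Lambda_{kj_t}(t)\Big)\le0 .$$

The sum is linear in $\lambda$ and convex in $(u^t)$. By the minimax theorem, applied with $\lambda$ in the unit simplex, one choice of $(u^t)$ makes it nonpositive for all $\lambda\ge0$. For this choice, the coefficient of each $\lambda_s$ is nonpositive:

$$\sum_{t\ge s,\ j_t=i}a_t(u_j^t)^2\le\sum_{t\ge s,\ j_t=j}a_t\qquad\text{if }(i_s,j_s)=(i,j),\ s\le T.\tag{2.8}$$

We next construct a model problem in $\mathbb R^{T+n}$, with unit vectors $e_t$. Let

$$X_i:=\sum_{t:\,j_t=i}\sqrt{a_t}\,e_t,\qquad Z_{ij}:=\sum_{t:\,j_t=i}\sqrt{a_t}\,u^t_j\,e_t .$$

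Then $X_i=\sum_jw_{ij}Z_{ij}$. Let $\Pi_s$ be the projection onto the coordinates $t\ge s$. Fix a coupling $(i,j)$, and let $s_1<\dots<s_k$ be the steps at which it occurs. By (2.8), the numbers

$$\zeta_l:=\big(|\Pi_{s_l}X_j|^2-|\Pi_{s_l}Z_{ij}|^2\big)^{1/2}\qquad(1\le l\le k)$$

are real. We claim that there is a matrix $\Phi_{ij}$ of norm at most one with

$$\Pi_s\Phi_{ij}X_j=\Pi_sZ_{ij},\qquad\Pi_s\Phi_{ij}=\Pi_s\Phi_{ij}\Pi_s\qquad(s=s_1,\dots,s_k).\tag{2.9}$$

This is a finite case of an interpolation theorem of Lance [15], and it has a short proof. If $k=0$, take $\Phi_{ij}=0$. Otherwise put $\zeta_{k+1}:=0$ and $\Pi_{s_{k+1}}:=0$. Let $X^l$ and $Z^l$ be the components of $X_j$ and $Z_{ij}$ in the range of $\Pi_{s_l}-\Pi_{s_{l+1}}$. Adjoin one auxiliary coordinate. The vectors $(X^l,\zeta_{l+1})$ and $(Z^l,\zeta_l)$ have equal length, so an orthogonal map $O_l$, acting on these coordinates only, takes the first to the second. Define $\Phi_{ij}y$ by applying $O_k,\dots,O_1$, in this order, to $(\Pi_{s_1}y,0)$ and discarding the auxiliary coordinate. Then (2.9) holds.

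The affine map $\psi_{ij}(y):=Z_{ij}+\Phi_{ij}(y-X_j)$ is nonexpansive, and $\psi_{ij}(X_j)=Z_{ij}$. By (2.9),

$$\Pi_sy=0\quad\text{implies}\quad\Pi_s\psi_{i_sj_s}(y)=0\qquad(1\le s\le T).\tag{2.10}$$

In the complex case, we use the same formulas on $\mathbb C^{T+n}$.

Finally, we hide the model by the usual resisting construction (cf. [17]). Let $\varphi_{ij}(y):=Q\psi_{ij}(Q^*y)$, where the orthonormal columns of $Q$ are chosen while the acceleration runs. For $t\le T$, column $t$ is chosen after $y_t$ is known, orthogonal to $y_1,\dots,y_t$. The last $n$ columns are chosen orthogonal to all $y_t$ and to all blocks of $\tilde{\mathbf x}$. The assumption on the dimension makes this possible.

By this rule, $\Pi_sQ^*y_s=0$. So (2.10) shows that the answer $z_s$ depends only on the columns $1,\dots,s-1$, which are already fixed. The construction is therefore consistent. The solution is $x_i^*=QX_i$, and

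$$1\le\|\mathbf x^*\|^2=\sum_ta_t\le\Gamma,\qquad\|\tilde{\mathbf x}-\mathbf x^*\|^2\ge\sum_{t>T}a_t=1.\qquad\square$$

Up to one sweep, the lower bound also applies to methods designed only for the linear system (1.1). Indeed, a preliminary sweep that evaluates all $\varphi_{ij}(0)$ turns an affine problem into one of the form (1.1) with a known right-hand side.

## 3. The cyclic orderings.

Let $\sigma_c$ be a sweep that takes the couplings of row $1$, then those of row $2$, and so on. Write $W=W_L+W_U$, with $W_L$ strictly lower and $W_U$ strictly upper triangular, and let

$$\mathcal L:=(I-W_L)^{-1}W_U$$

be the Gauss–Seidel matrix of $W$.

**THEOREM 2.** *If $W$ is irreducible, then*

$$\rho(\mathcal L)^m\le E(W,\sigma_c^m)\le\|\mathcal L^m\|_2\qquad(m=1,2,\dots).\tag{3.1}$$

*In particular, $\kappa(W,\sigma_c)=\rho(\mathcal L)$.*

*Proof.* After a Gauss–Seidel sweep for (1.3), the vector of block errors is bounded componentwise by $\mathcal L$ times the previous one. This gives the upper bound.

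The spectral radius of $W_L+W_U/\rho$ is continuous in $\rho>0$. It is less than one for $\rho=1$ and, by irreducibility, unbounded as $\rho\to0$. Hence there are $\rho\in(0,1)$ and a positive vector $u$ with $\sum u_i^2=1$ and $(W_L+W_U/\rho)u=u$. Then $\mathcal Lu=\rho u$, so that $\rho=\rho(\mathcal L)$. From (2.2),

$$u_i^2S_i\le u_i^2+\sum_{j<i}\Lambda_{ij}u_j^2+\rho^{-2}\sum_{j>i}\Lambda_{ij}u_j^2-\sum_k\Lambda_{ki}u_i^2.\tag{3.2}$$

Let $\lambda$ be admissible, and let $\alpha_l$ be the value of $\sum_{j>i}\Lambda_{ij}u_j^2$, summed over all $i$, after $l$ sweeps. For each $i$, use (3.2) just before row $i$ is treated in sweep $l+1$. At that moment, the $\Lambda_{ki}$ with $k<i$ have been updated $l+1$ times, and the other weights in (3.2) have been updated $l$ times. On summing over $i$, the lower triangular terms cancel. Since $S_i\ge0$, we obtain

$$\alpha_{l+1}\le1+\rho^{-2}\alpha_l,\qquad\alpha_0=0.$$

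Thus $1+(\rho^{-2}-1)\alpha_m\le\rho^{-2m}$. Summing (3.2) at the end of sweep $m$ now gives

$$\min_iS_i\le\sum_iu_i^2S_i\le1+(\rho^{-2}-1)\alpha_m\le\rho^{-2m}.$$

The lower bound follows from (2.6). $\square$

For symmetric irreducible $W$, every numbering of the rows satisfies $\rho(\mathcal L)\ge\rho(W)^2$ (Varga [20]). If $W$ is the Jacobi matrix of the discrete Laplacian on a cube with $\ell$ interior points per direction, we conclude that

$$E(W,\sigma_c^m)\ge\cos^{2m}\frac{\pi}{\ell+1}.\tag{3.3}$$

A reduction of the error by a factor $\delta$ thus requires order $\ell^2\log(1/\delta)$ sweeps in the worst case, for every numbering and every acceleration.

## 4. A recursive ordering.

Let $V:=\{1,\dots,\ell\}^d$, with $\ell\ge2$. We write $p\sim q$ for nearest neighbors in $\mathbb Z^d$ and call $\{p,q\}$ a *bond*. Given coefficients $c_{pq}=c_{qp}\in[1,\Theta]$ on all bonds, put

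$$c_p:=\sum_{q\sim p}c_{pq},\qquad w_{pq}:=\frac{c_{pq}}{c_p}\quad(p,q\in V,\ p\sim q),\tag{4.1}$$

and $w_{pq}:=0$ otherwise. This is the Jacobi matrix of an elliptic difference operator with Dirichlet conditions. Only the coefficients $c_{pq}$ are symmetric. The maps $\varphi_{pq}$ and $\varphi_{qp}$ are unrelated.

**THEOREM 3.** *Let $d\ge2$ and $\Theta\ge1$. There is a constant $C=C(d,\Theta)$ with the following property. For every $W$ of the form* (4.1), *there are an ordering $\sigma_*$ of length at most $C\ell^d\log\ell$ and explicit admissible weights such that* (2.4), *after one initial sweep and $m$ repetitions of $\sigma_*$, returns a vector $\mathbf x^m$ with*

$$\|\mathbf x^m-\mathbf x^*\|\le C\ell\,\exp\Big(-\frac m{C\log^4\ell}\Big)\,\|\mathbf x^0-\mathbf x^*\|\tag{4.2}$$

*for every problem* (1.3), (1.4). *The error is therefore reduced by a factor $\delta\in(0,1)$ with the work of $O(\log^5\ell\,\log(\ell/\delta))$ sweeps.*

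By Theorem 1, only a scalar problem remains: we must make all $S_p$ grow quickly while keeping them nonnegative. In the rest of this section, $C,C_1,C_2\ge1$ denote constants that depend only on $d$ and $\Theta$.

We first give a convenient sufficient condition for $S_p\ge0$. Introduce fictitious weights $\Lambda_{pq}>0$ on the bonds that are not contained in $V$. Including these weights in (2.1), with $w_{pq}=c_{pq}/c_p$, can only decrease $S_p$. The inequality $1/z\ge2a-a^2z$, with $a=\gamma c_p$, then gives

$$S_p\ge D_p-\sum_{q\sim p}\frac{(\Lambda_{pq}-\gamma c_{pq})^2}{\Lambda_{pq}},\qquad D_p:=\sum_{q\sim p}(\Lambda_{pq}-\Lambda_{qp}),\tag{4.3}$$

for all $p\in V$ and all real $\gamma$. We call $\Lambda$ *safe* if, for each $p\in V$, the lower bound in (4.3) is nonnegative for some $\gamma=\gamma(p)$. Positive multiples of a safe $\Lambda$ are safe.

When $\Lambda_{pq}$ is raised by $\lambda$, we say that $q$ *pays* $\lambda$ to $p$, since this moves the amount $\lambda$ from the *balance* $D_q$ to $D_p$. A payment within $V$ is one step of the ordering. Other payments cost nothing, and points outside $V$ may overdraw.

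According to (4.3), the balance at $p$ must cover the squared variation of the ratios $\Lambda_{pq}/c_{pq}$ around $p$. We shall raise the weights by smooth increments on a hierarchy of overlapping boxes, moving the necessary balance into each box before working there.

Let $L:=\max\{3,\lceil\log_2(\ell+1)\rceil\}$ and

$$r_k:=3\Big(\frac2{1+1/L}\Big)^{L-k}\qquad(0\le k\le L).$$

Then

$$r_0\ge\ell+1,\qquad r_k\le3\cdot2^{L-k},\qquad\frac32\le\frac{r_k}{r_{k+1}}\le2,\qquad\sum_{l\le k}\frac1{r_l}\le\frac3{r_k}.\tag{4.4}$$

An interval $[\alpha,\alpha+r_k]$ is covered by a left and a right subinterval of length $r_{k+1}$. The right one starts at $\alpha':=\alpha+r_k-r_{k+1}$, and the two overlap in $[\alpha',\alpha'+r_k/L]$. Define a *ramp* $\chi$ to be $0$ to the left of the overlap, $1$ to the right of it, and

$$\chi(s):=\sin^2\frac{\pi L(s-\alpha')}{2r_k}$$

on it.

We build a binary tree of depth $dL$. Each node has a box and a *profile* $F:\mathbb Z^d\to[0,\varepsilon]$, where $\varepsilon\in(0,1)$ is fixed later. The root has the box $[0,r_0]^d$, and its profile is $\varepsilon$ on this box and zero elsewhere. A node of depth $dk+a$, with $0\le a<d$, is said to have *size* $r=r_k$. Unless it is a leaf, its box is divided as above in direction $a+1$, and its left and right children receive the profiles $(1-\chi)F$ and $\chi F$.

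Every profile vanishes outside its box and has the form $\varepsilon f_1(p_1)\cdots f_d(p_d)$. Each factor is log-concave, and hence unimodal. We write

$$\bar F_{pq}:=\tfrac12\big(F(p)+F(q)\big),\qquad F^+(p):=\sum_{q\sim p}\bar F_{pq},$$

and we take the norms $\|F\|_1$ and $\|F\|_\infty$ over $\mathbb Z^d$.

**LEMMA 4.1.** *The profile of a node of size $r$ is not identically zero, and*

$$(F(p)-F(q))^2\le C\varepsilon L^2r^{-2}\,\bar F_{pq}\qquad(p\in V,\ q\sim p),\tag{4.5}$$

$$C^{-1}r^d\|F\|_\infty\le\|F\|_1\le Cr^d\|F\|_\infty.\tag{4.6}$$

*Proof.* For a ramp in an interval of length $r_l$, both $\sqrt\chi$ and $\sqrt{1-\chi}$ have Lipschitz constant $\pi L/(2r_l)$. As $p$ and $q$ lie in the root box, (4.4) gives

$$\big|\sqrt{F(p)}-\sqrt{F(q)}\big|\le\frac{3\pi\sqrt\varepsilon L}{2r}.$$

Since $(\sqrt{F(p)}+\sqrt{F(q)})^2\le4\bar F_{pq}$, (4.5) follows.

The upper bound in (4.6) is clear. For the lower bound, consider a side $I$ of the box, of length $r_k\ge r/2$, and its factor $f$. The middle third of $I$ contains at least $r_k/6$ integers, and $f$ is positive there. It suffices to show that $f(s)\le Cf(s')$ for $s\in I$ and $s'$ in the middle third.

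Let the rising ramps in $f$ start at $\alpha_1<\dots<\alpha_e$. They belong to right subintervals of lengths $r_{l_1}>\dots>r_{l_e}\ge r_k$, and $\alpha_e$ is the left end of $I$. Thus $s'-\alpha_e\ge r_k/3$. For $i<e$,

$$s'-\alpha_i\ge\alpha_{i+1}-\alpha_i=r_{l_{i+1}-1}-r_{l_{i+1}}\ge\tfrac12r_{l_{i+1}}.$$

The square root of the $i$th ramp $\chi_i$ is nondecreasing and concave on $[\alpha_i,\infty)$, and it vanishes at $\alpha_i$. Therefore

$$\prod_i\frac{\chi_i(s)}{\chi_i(s')}\le\prod_i\Big(1+\frac{r_k}{s'-\alpha_i}\Big)^2\le\exp\Big(6+4r_k\sum_{l\le k}\frac1{r_l}\Big)\le C.$$

The falling ramps are treated symmetrically. $\square$

Let $K\in(0,1)$ be a second parameter. For a leaf $\nu$, put $\beta_\nu:=K$. For any other node $\nu$, of size $r$ and with profile $F^\nu$, define $\beta_\nu$ by

$$\beta_\nu\|F^\nu\|_1=2dKr^{-2}\|F^\nu\|_1+\max_{\nu'}\beta_{\nu'}\|F^{\nu'}\|_1,\tag{4.7}$$

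where $\nu'$ runs over the two children. We call the function $\beta_\nu F^\nu$ the *capital* of $\nu$.

Expanding (4.7) along a maximizing path gives at most $dL+1$ terms. Each is at most $CKs^{d-2}\|F^\nu\|_\infty$, for some size $s\le r$. Since $d\ge2$, (4.6) yields

$$\beta_\nu\le CKL\,r^{-2}.\tag{4.8}$$

We now describe the *call* of a node $\nu$ that is not a leaf, with size $r$ and profile $F$. At its start, each point $p$ has the amount $\beta_\nu F(p)$ at its disposal. To *undo* a list of payments means to make them in the opposite directions and in reverse order.

(i) Each $p$ pays $Kr^{-2}F(p)/2$ to each neighbor. This converts the part $2dKr^{-2}F$ of the capital into the *reserve* $Kr^{-2}F^+$, which is left untouched until (iii).

(ii) The following is done for each child $\nu'$ in turn. By (4.7), the remaining capital is at least $\beta_{\nu'}(\|F^{\nu'}\|_1/\|F\|_1)F$. This part is converted into $\beta_{\nu'}F^{\nu'}$ by payments along the grid lines in the direction of the division. Then $\nu'$ is called, and these payments are undone.

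(iii) The payments of (i) are undone.

The conversion in (ii) is possible because, by the product form of the profiles, the two distributions have the same sum on each of these lines. The amount that crosses a bond is the difference of their partial sums. We make the rightward payments from left to right, and the leftward payments from right to left. Then each point receives before it pays, and it never spends more than it has.

Both distributions are bounded by $\beta_{\nu'}F$. By unimodality, $F\le\min\{F(p),F(q)\}$ on one of the two sides of a bond $\{p,q\}$ in the line. So the amount that crosses this bond is at most $(r+1)\beta_{\nu'}\bar F_{pq}$.

Let $u^\nu_{pq}$ be the total paid by $q$ to $p$ in (i)–(iii), excluding the calls of the children. Every payment is undone, so $u^\nu_{pq}=u^\nu_{qp}$. By (4.8), $u^\nu_{pq}\le C_1KLr^{-1}\bar F_{pq}$. We fix $K:=1/(3dC_1L)$, so that

$$0\le u^\nu_{pq}\le\frac{\bar F^\nu_{pq}}{3dr}.\tag{4.9}$$

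Undoing a payment restores the balances, but it leaves both weights of the bond raised. The leaves will compensate for this. For any node $\nu$, let

$$\Delta^\nu_{pq}:=\sum_\omega\frac{u^\omega_{pq}}{\bar F^\omega_{pq}},\qquad t^\nu_{pq}:=(c_{pq}-\Delta^\nu_{pq})\,\bar F^\nu_{pq},\tag{4.10}$$

where $\omega$ runs over the proper ancestors of $\nu$ and $0/0:=0$. Each size occurs at most $d$ times on a path. Hence (4.4) and (4.9) show that

$$0\le\Delta^{\nu'}_{pq}\le1/r\le1/3\qquad\text{if the parent of }\nu'\text{ has size }r.\tag{4.11}$$

In particular, $0\le t^\nu_{pq}\le\Theta\bar F^\nu_{pq}$.

The call of a leaf $\nu$ treats the bonds with $\bar F^\nu_{pq}>0$ one after another. Let $M:=\lceil\Theta/K\rceil$. The endpoint with the larger value of $F^\nu$ holds at least $K\bar F^\nu_{pq}\ge t^\nu_{pq}/M$. It pays $t^\nu_{pq}/M$ to the other endpoint and receives this amount back, $M$ times.

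**LEMMA 4.2.** *The call of a node $\nu$ uses only the capital of $\nu$ and raises every $\Lambda_{pq}$ by exactly $t^\nu_{pq}$. The call of the root consists of at most $CL\ell^d$ payments.*

*Proof.* The first assertion holds for leaves by construction. Suppose that it holds for the children $\nu'$ and $\nu''$ of $\nu$. Their increments are symmetric, so their calls restore all balances, and (i)–(iii) can be carried out. Where $\bar F^\nu>0$, the total increment is

$$u^\nu+\big(c-\Delta^\nu-u^\nu/\bar F^\nu\big)\big(\bar F^{\nu'}+\bar F^{\nu''}\big)=(c-\Delta^\nu)\bar F^\nu.$$

Elsewhere it is zero.

A node of size $r_k$ that is not a leaf makes at most $Cr_k^d$ payments of its own. There are at most $2^{d(k+1)}$ such nodes. By (4.4), they make at most $C2^{dL}\le C\ell^d$ payments for each $k$. Each of the $2^{dL}$ leaves makes at most $CM\le CL$ payments. $\square$

*Proof of Theorem 3.* Let $\mu:=1/(16\ell^2)$. For $p\in V$, put $J_{pq}:=\mu(\ell+1-p_1)$ if $q=p-(1,0,\dots,0)$, and let all other $J_{pq}$ be zero. Define

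$$\Lambda^0_{pq}:=c_{pq}+J_{pq}.$$

For $\Lambda^0$, every $p\in V$ has the balance $\mu$, and $\sum_qJ_{pq}^2\le(\mu\ell)^2=\mu/16$. With $\gamma=1$, the lower bound in (4.3) is thus at least $\mu/2$. We show how to pass from $\Lambda^0$ to $(1+\varepsilon)\Lambda^0$, on the bonds that meet $V$, through safe states.

First we call the root. By (4.8) and the choice of $K$, its capital is at most $C\varepsilon/\ell^2$ at each point. This is at most $\mu/2$ if $\varepsilon$ is below a constant depending on $d$ and $\Theta$. The remaining amount $\mu/2$ is never touched.

Consider any moment during this call. The *active* nodes, whose calls have begun but not ended, form a path of at most $dL+1$ nodes. Each active node other than the last has its reserve in place. Writing $r_\nu$ for the size of $\nu$, we have

$$D_p\ge\frac\mu2+\sum_{\nu\text{ active, not last}}Kr_\nu^{-2}(F^\nu)^+(p)\qquad(p\in V).\tag{4.12}$$

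For an active node $\nu$, let $I^\nu_{pq}$ be the increment of $\Lambda_{pq}$ since its call began, excluding the increments made within the call of its active child. Then $\Lambda=\Lambda^0+\sum_\nu I^\nu$. Let $G^\nu$ be the sum of the profiles of the completed children of $\nu$. It is zero, the profile of one child, or $F^\nu$.

If $\nu$ is not a leaf, Lemma 4.2, (4.9), and (4.11) give

$$|I^\nu_{pq}-c_{pq}\bar G^\nu_{pq}|\le\bar F^\nu_{pq}/r_\nu.$$

If $\nu$ is a leaf, then $G^\nu=0$, $r_\nu=3$, and $0\le I^\nu_{pq}\le\Theta\bar F^\nu_{pq}$. In both cases, (4.5) and $\bar F^\nu\le\varepsilon$ imply

$$\big(I^\nu_{pq}-c_{pq}G^\nu(p)\big)^2\le C_2\,\varepsilon L^2r_\nu^{-2}\,\bar F^\nu_{pq}\qquad(p\in V).$$

Take $\gamma:=1+\sum_\nu G^\nu(p)$. Since $\Lambda_{pq}\ge1$, the Cauchy–Schwarz inequality gives

$$\sum_{q\sim p}\frac{(\Lambda_{pq}-\gamma c_{pq})^2}{\Lambda_{pq}}\le\frac\mu8+2(dL+1)C_2\varepsilon L^2\sum_{\nu\text{ active}}r_\nu^{-2}(F^\nu)^+(p).\tag{4.13}$$

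Now fix $\varepsilon:=c_0L^{-4}$, where $c_0>0$ is sufficiently small in terms of $d$ and $\Theta$. As $K=1/(3dC_1L)$, the factor in front of the last sum is then at most $K/4$. The term of the root is at most $d\varepsilon/(2\ell^2)\le\mu/4$. The parent of any other active node has a profile at least as large, and at most twice the size. So the term of that node in (4.13) is at most the term of its parent in (4.12). This proves that every state is safe.

When the call of the root ends, $\Lambda=(1+\varepsilon)c+J$ on all bonds that meet $V$, by Lemma 4.2. We then make the payments $\varepsilon J_{pq}$ in the order of increasing $p_1$. During this, the balances in $V$ stay at least $\mu$. With $\gamma=1+\varepsilon$, the sum subtracted in (4.3) is at most $(2\mu\ell)^2=\mu/4$. These states are safe as well, and we have reached $(1+\varepsilon)\Lambda^0$.

Let $\sigma_*$ consist of all the above payments within $V$. Its length is at most $CL\ell^d$. In the initial sweep, we raise the weights from zero to $\eta\Lambda^0$, where $\eta:=1/(2d\Theta+1)$. This is admissible because $\eta\sum_q\Lambda^0_{qp}\le1$. In the $k$th repetition of $\sigma_*$, we multiply all payments by $\eta(1+\varepsilon)^{k-1}$. Safety is invariant under scaling, so these weights are admissible. After $m$ repetitions,

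$$S_p\ge\tfrac12\eta\mu(1+\varepsilon)^m\qquad(p\in V).$$

Now (4.2) follows from (2.5). $\square$

The ordering and its weights do not depend on the maps $\varphi_{pq}$. They are computed once, with $O(\ell^d\log\ell)$ scalar operations and evaluations of the sine. The constants in the proof are large, and we do not claim that the exponent $5$ is the best possible.

## 5. An example.

In [10, §4], line relaxation in the direction of the flow is studied for $-\Delta u+\tau u_x=f$ on a square, with constant $\tau$. That analysis uses an explicit formula for the eigenvalues. We consider the three-dimensional problem

$$-\Delta u+\tfrac12\big(\tau u_x+(\tau u)_x\big)+\mathcal B(u)\ni f\tag{5.1}$$

on the unit cube, with homogeneous Dirichlet conditions. Here $\tau=\tau(x,y,z)$ is an arbitrary real function, and $\mathcal B$ is a maximal monotone graph in $\mathbb R^2$, such as a reaction term or an obstacle. If $\tau$ does not depend on $x$, the convection term is $\tau u_x$.

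We use central differences with $h=1/(\ell+1)$. For $p\in\{1,\dots,\ell\}^2$, let $\mathbf u_p\in\mathbb R^\ell$ contain the unknowns on the corresponding line in the $x$-direction. The discrete equations are

$$4\mathbf u_p+K_p\mathbf u_p+h^2\mathcal B(\mathbf u_p)\ni h^2\mathbf f_p+\sum_{q\sim p}\mathbf u_q,\tag{5.2}$$

where $K_p$ is the sum of $\operatorname{tridiag}[-1,2,-1]$ and a skew-symmetric tridiagonal matrix. The operator $K_p+h^2\mathcal B$ is maximal monotone. By Minty's theorem, the line solver

$$\psi_p:=\big(I+\tfrac14(K_p+h^2\mathcal B)\big)^{-1}$$

is everywhere defined and nonexpansive. Let $x_p$ be one quarter of the right side of (5.2). Then $\mathbf u_p=\psi_p(x_p)$ and

$$x_p=\tfrac14h^2\mathbf f_p+\sum_{q\sim p}\tfrac14\,\psi_q(x_q),\tag{5.3}$$

where the sum is over interior lines. This is (1.3) with $W$ of the form (4.1), $d=2$, and $\Theta=1$. The error in $\mathbf u$ is at most the error in $\mathbf x$, so Theorem 3 gives the following result.

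**COROLLARY 5.1.** *Let $0<\delta<1$. For* (5.2), *the scheme* (2.4) *with the ordering of §4 produces an approximation with Euclidean error at most $\delta\|\mathbf x^0-\mathbf x^*\|$, using*

$$O\big(\ell^2\log^5\ell\,\log(\ell/\delta)\big)$$

*line solves and operations on vectors of length $\ell$. The implied constant is independent of $\tau$ and $\mathcal B$.*

For $\mathcal B=0$, each line solve is tridiagonal. With $N=\ell^3$ unknowns, the total work is then $O(N\log^5N\,\log(N/\delta))$. This holds for all mesh Reynolds numbers, including those for which the matrix is neither an M-matrix nor pointwise diagonally dominant.

The same substitution applies to point relaxation in any fixed dimension $d\ge2$ for

$$2d\,u_p-\sum_{q\sim p}\Phi_{pq}u_q+\mathcal B_p(u_p)\ni f_p\qquad(p\in V),\tag{5.4}$$

with $u_q=0$ outside $V$. Here the $u_p$ lie in a Hilbert space, $\|\Phi_{pq}\|\le1$, and the $\mathcal B_p$ are arbitrary maximal monotone operators. Examples are pointwise convex constraints on vector-valued unknowns, monotone reaction systems that are not gradients, complex potentials with nonnegative real part, and Dirichlet problems on arbitrary subsets of the grid. In each case, $O(\ell^d\log^5\ell\,\log(\ell/\delta))$ evaluations of the local resolvents $(I+\mathcal B_p/(2d))^{-1}$ and of the $\Phi_{pq}$ give the error bound of Corollary 5.1. One ordering and one list of weights serve all of these problems.
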